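# More Agents or More Rounds? A Doubly Exponential Threshold in Structure-based Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-based transfer learning regresses a response on each of $K$ supports supplied by outside agents, and combines the fits linearly. When the predictors are correlated and every support is incomplete, the combination is biased. One can respond by consulting more agents or by refitting over several rounds. We determine when the first remedy can replace the second. Suppose that each support holds at most a fraction $q$ of a large active set, and that the predictor covariance has condition number at most $\kappa$. Let $\theta_q=(\pi/2)\arccos\sqrt q$. If $\log\log K\le\theta\sqrt\kappa$ for some $\theta<\theta_q$, then every list of supports needs order $\sqrt\kappa\log(1/\epsilon)$ rounds, in the worst case, to reach relative error $\epsilon$. A bounded number of agents already attains this order. If $\log\log K\ge\theta\sqrt\kappa$ for some $\theta>\theta_q$, a suitable list needs only one round. Additional agents therefore save at most a constant factor until their number is doubly exponential in $\sqrt\kappa$.

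*Keywords:* structure-based transfer learning, stacking, overlapping supports, round complexity, analytic continuation

## 1 Introduction

Outside knowledge about a regression often arrives as a list of variables. Published studies, domain experts and language models can each name some relevant predictors, but rarely all of them. A simple way to use such lists is to fit one regression per list and then stack the fits (Breiman, 1996).

Ho, Guo and Xu (2026) build their structure-based transfer learning estimator on this idea, followed by a Lasso correction. Their guarantee of improvement over the Lasso depends on an approximation error $\Delta$, the distance from the true coefficient vector to the best population stack. For uncorrelated predictors, they show that $\Delta=0$ when the supports cover the active set jointly and evenly. For correlated predictors, their joint-coverage bound is an average over the supports, so it need not shrink as agents are added.

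Two remedies suggest themselves. The first is to consult more agents. Signed weights on overlapping supports might then cancel the omitted-variable biases. The second is to use more rounds, regressing the residual on the same supports and stacking again, in the spirit of layered mixtures of agents (Wang et al., 2024). The first needs no interaction and the second does. How many agents does it take to save a round?

In this paper, we show that there is essentially no trade-off. The required number of rounds stays of order $\sqrt\kappa$ from a bounded number of agents up to

$$
K=\exp\Big[\exp\Big\{\Big(\frac\pi2\arccos\sqrt q+o(1)\Big)\sqrt\kappa\Big\}\Big],
$$

and there it drops to one. This holds for every fixed $q<1$, even if each agent knows 99% of the active predictors.

Our results are related to three lines of work. First, residual refitting on subsets of variables appears in assisted learning (Diao, Ding and Tarokh, 2022) and in Schwarz and multipreconditioned methods (Toselli and Widlund, 2005; Bridson and Greif, 2006). Our upper bound for few agents is the classical one from that literature.

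Second, lower bounds on rounds usually place the variables along a chain, following Nemirovski and Yudin (1983). Chen, Luo and Zhang (2017) obtain order $\sqrt\kappa\log(1/\epsilon)$ when the features are partitioned among machines. Kearns, Roth and Ryu (2025) show that depth is necessary in any network of agents who each see one feature. Pal (2026) and Bateni et al. (2026) sharpen the rates along paths. Overlap weakens the chain argument. With $K$ large overlapping supports, some support can contain any given stretch of order $\log K$ links. The argument then yields only $\sqrt\kappa/\log K$ rounds, and says nothing once $K$ is exponential in $\sqrt\kappa$. We remove this loss, up to the threshold at which the bound becomes false.

Third, we borrow several tools. Identity (S1) below underlies the iteration of Eyre and Milton (1999). Our tree model solves the same equation as the ridge equivalent of an orthogonal sketch (LeJeune et al., 2024). The loss of accuracy in analytic continuation along a strip is quantified by Trefethen (2020), and the duality between linear rules and analytic extremal problems is familiar from population recovery (Polyanskiy, Suresh and Wu, 2017).

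The paper makes two contributions. The main one is a lower bound on rounds for every list of supports, with arbitrary overlaps and arbitrary weights. It rests on a construction that cancels the links of a chain exactly for all incomplete supports at once. The other is a one-round upper bound showing that the constant in the threshold is sharp.

Sections 2 and 3 define the problem and the procedure. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Problem Setup

Let $Y=X^\top\beta+\varepsilon$, where $X\in\mathbb R^p$ is centered with covariance $\Sigma\succ0$ and $\mathbb E[\varepsilon\mid X]=0$. The active set $S_0=\operatorname{supp}(\beta)$ has size $s$. The agents supply a fixed list $\mathcal S=(S_1,\dots,S_K)$ of subsets of $[p]$.

Write $\langle v,w\rangle_\Sigma=v^\top\Sigma w$, with norm $\|\cdot\|_\Sigma$. Let $P_S$ be the orthogonal projection, in this inner product, onto the vectors supported on $S$. The population regression of $X^\top v$ on the predictors in $S$ has coefficient vector $P_Sv$. In particular, the source directions of Ho, Guo and Xu (2026) are $P_{S_1}\beta,\dots,P_{S_K}\beta$.

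We work at the population level. The errors below are approximation errors, which more observations do not remove from a stack with bounded weights.

## 3 Methodology

We allow every earlier fit to be refitted on every support.

> **Algorithm 1 (stacking with $T$ rounds).**
> 1. Regress $Y$ on each of $S_1,\dots,S_K$.
> 2. In each of rounds $2,\dots,T$, regress every fitted predictor obtained so far on each of $S_1,\dots,S_K$.
> 3. Return a linear combination of all the fits.

By linearity, this includes every scheme that refits residuals or other linear combinations of $Y$ and earlier fits. The possible outputs form the space

$$
\mathcal V_T=\operatorname{span}\{P_{S_{k_1}}\cdots P_{S_{k_j}}\beta:\ 1\le j\le T,\ k_1,\dots,k_j\in[K]\}.
$$

We grant the procedure the best weights for the true $(\Sigma,\beta)$. Its relative error is then

$$
e_T(\Sigma,\beta)=\min_{v\in\mathcal V_T}\frac{\|\beta-v\|_\Sigma}{\|\beta\|_\Sigma}.
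$$

Thus $e_T^2$ is the fraction of signal variance left unexplained. The case $T=1$ is the population version of the first two stages of Ho, Guo and Xu (2026). If $\Sigma$ has condition number at most $\kappa$, their $\Delta$ satisfies

$$
\kappa^{-1/2}e_1\le \Delta/\|\beta\|_2\le\kappa^{1/2}e_1. \tag{1}
$$

## 4 Theoretical Properties

### 4.1 Assumptions

**Assumption 1 (Conditioning).** $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.

**Assumption 2 (Incomplete supports).** For a fixed $q\in(0,1)$, $|S_k\cap S_0|\le qs$ for every $k$.

The supports may overlap in any way, and may contain any number of inactive predictors. Define

$$
\mathcal E_T(\mathcal S,\kappa)=\sup_{\Sigma,\beta}e_T(\Sigma,\beta),\qquad \theta_q=\frac\pi2\arccos\sqrt q,
$$

where $\Sigma$ satisfies Assumption 1 and $\operatorname{supp}(\beta)=S_0$. For example, $\theta_{1/2}=\pi^2/8$.

### 4.2 Convergence rate

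Our main result limits the convergence rate of every list.

**Theorem 1 (Rounds cannot be saved below the threshold).** *Fix $0<\theta<\theta_q$. There are constants $C$ and $\kappa^*$, depending only on $(q,\theta)$, with the following property. Let $\kappa\ge\kappa^*$, $\log K\le e^{\theta\sqrt\kappa}$ and $T\ge1$, and let $s\ge s^*(q,\theta,\kappa,K,T)$. Then every list satisfying Assumption 2 has*

$$
\mathcal E_T(\mathcal S,\kappa)\ge\exp(-CT/\sqrt\kappa).
$$

*The bound remains true if all pairwise correlations are required to be at most $C'/s$ in absolute value, where $C'=C'(q,\theta,\kappa,K,T)$.*

The proof starts from a chain of predictors and attaches an auxiliary block to each link. If the whole block is fitted, it has no effect on the link. If only a fraction $x$ is fitted, the block contributes a coupling $g(x)$ between the two ends. We make $g$ exactly cancel the link at every fraction that the list can realize. Each round then advances by just one link, while the signal extends over order $\sqrt\kappa$ links.

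### 4.3 Implications: Coverage and Improvement

Take $T=1$. Below the threshold, the best stack explains only an $O(\kappa^{-1/2})$ fraction of the signal variance in the worst case. This includes lists with even joint coverage, for which $\Delta=0$ when $\Sigma=I$. Small pairwise correlations give no protection.

By (1), $\Delta$ is then a fixed fraction of $\|\beta\|_2$, whatever the sample size. As the sample grows, the bias term in Theorem 1 of Ho, Guo and Xu (2026) falls back on its Lasso part. Their safety guarantee is unaffected, because the Lasso correction fits all predictors jointly. A joint fit on a union that covers $S_0$ also has no approximation error. The obstacle concerns procedures that fit the supports separately.

### 4.4 Minimax optimality

Neither the rate nor the threshold in Theorem 1 can be improved. The rate is attained by a partition, through the classical Chebyshev argument.

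**Proposition 1 (Few agents).** *Let $K_0=\lceil2/q\rceil$ and $s\ge K_0$. An even partition of $S_0$ into $K_0$ supports satisfies Assumption 2, and*

$$
\mathcal E_T(\mathcal S,\kappa)\le2\exp\big(-2T/\sqrt{K_0\kappa}\big).
$$

**Theorem 2 (One round above the threshold).** *There are $c,C>0$, depending only on $q$, with the following property. For $\kappa\ge2$, $K\ge2$ and $s\ge C\sqrt\kappa\log K$, some list of at most $K$ supports satisfies Assumption 2 and*

$$
\mathcal E_1(\mathcal S,\kappa)\le C\kappa^{3/2}\exp\big(-c\,\kappa^{-1}e^{-\theta_q\sqrt\kappa}\log K\big).
$$

The list consists of unions of blocks from a partition of $S_0$. It does not depend on $\Sigma$ or on the values of $\beta$.

Let $T^*(\epsilon)$ be the least $T$ such that, for all large $s$, some list of at most $K$ supports satisfies Assumption 2 and $\mathcal E_T\le\epsilon$. The three results immediately give the following.

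**Corollary 1 (Sharp threshold).** *Fix $q$ and $\theta>0$, and let $\kappa\to\infty$.*

*(i) If $\theta<\theta_q$ and $K_0\le K\le\exp(e^{\theta\sqrt\kappa})$, then $T^*(\epsilon)\asymp\sqrt\kappa\log(1/\epsilon)$, uniformly in $K$ and $\epsilon\in(0,1/2]$.*

*(ii) If $\theta>\theta_q$ and $K\ge\exp(e^{\theta\sqrt\kappa})$, then $T^*(\epsilon)=1$ eventually, for every fixed $\epsilon>0$.*

## 5 Discussion

In the worst case, the bias that correlation creates in a stack is removed far more cheaply by refitting than by adding agents. Order $\sqrt\kappa$ rounds with a few agents do what a single round can do only with doubly exponentially many.

The lower bound has three limits. It concerns worst-case covariances, and we make no claim about typical data. It treats fixed supports and linear combinations of fits. Finally, it is asymptotic in the size of the active set: our $s^*$ is at least exponential in $K$. The smallest admissible $s^*$, the effect of choosing supports adaptively, and the behavior at $\theta=\theta_q$ remain open.

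## Supplementary Material

### S1 Notation and an identity

For a condition number bound $\kappa\ge2$, put

$$
a=\sqrt\kappa,\qquad \rho=\frac{a-1}{a+1}=e^{-h},\qquad \gamma=\cosh h.
$$

Then $h\ge2/\sqrt\kappa$, and $h\sim2/\sqrt\kappa$ as $\kappa\to\infty$. We describe a fraction $x\in[0,1]$ in three equivalent ways:

$$
x=\cos^2(\varphi/2),\qquad y=1-2x=-\cos\varphi .
$$

The full set corresponds to $x=1$, $y=-1$, $\varphi=0$. For $|t|\le1$, write $\bar t=\sqrt{1-t^2}$. Unsubscripted inner products are Euclidean.

The matrices $\Sigma$ with spectrum in $[1/a,a]$ are exactly those of the form $\Sigma=(I+\Gamma)(I-\Gamma)^{-1}$, with $\Gamma$ symmetric and $\|\Gamma\|\le\rho$. Let $\Pi_S$ be the coordinate projection onto $S$, and let $R_S=I-2\Pi_S$. Then

$$
\beta-P_S\beta=\tfrac12(I-\Gamma)(I-R_S\Gamma)^{-1}(I+R_S)\beta. \tag{S1}
$$

To see this, write $\beta-P_S\beta=(I-\Gamma)v$. The normal equations give $\Pi_S(I+\Gamma)v=0$. The support constraint gives $(I-\Pi_S)(I-\Gamma)v=(I-\Pi_S)\beta$. Adding these gives $(I-R_S\Gamma)v=\frac12(I+R_S)\beta$.

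### S2 Proof of Theorem 1

#### S2.1 Couplings

Fix an integer $m\ge1$. A *block* consists of a finite set of coordinates, each with a label in $[m]$, a matrix $\Sigma$ with spectrum in $[1/a,a]$, and vectors $v_1,v_2$ of Euclidean norm at most one. For $J\subseteq[m]$, let $P_J$ be the projection $P_S$ for the coordinates with labels in $J$. The *coupling* of the block is

$$
J\mapsto a^{-1}\langle v_1,(I-P_J)v_2\rangle_\Sigma .
$$

Let $\mathcal G$ be the set of functions $g$ on $\{0,1/m,\dots,1\}$ such that some block has coupling $g(|J|/m)$ for all $J$. These functions are bounded by one. The set $\mathcal G$ is symmetric, since we can negate $v_2$. It is convex, since we can take a direct sum of two blocks with their vectors scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$.

The gauge $\|\cdot\|_*$ of $\mathcal G$ is therefore a norm on the finite-dimensional span of $\mathcal G$. Bounds in this norm pass to pointwise limits and integrals, and $\|g\|_*<1$ implies $g\in\mathcal G$. We identify functions of $x$, $y$ or $\varphi$ with their restrictions to the grid.

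**Lemma S1 (A solvable block).** *For $t\in[-1,1]$, define*

$$
D=\sqrt{y^2+t^2+2\gamma yt+\gamma^2-1},\qquad \Phi_t(y)=\tfrac12(D+y+t+1-\gamma).
$$

*Then $\|\Phi_t\|_*\le2$.*

*Proof.* By continuity, assume $|t|<1$. Take as coordinates the words of length $1,\dots,\ell$ over $[m]$, each labelled by its last letter. The space is $\bigoplus_{j=1}^\ell(\mathbb R^m)^{\otimes j}$. Let $u=m^{-1/2}(1,\dots,1)\in\mathbb R^m$.

Define $U$ by $Uu=u$ and, for $w\in(u^\perp)^{\otimes j}$ with $1\le j<\ell$, by

$$
Uw=tw+\bar t\,(w\otimes u),\qquad U(w\otimes u)=\bar t\,w-t\,(w\otimes u).
$$

Set $U=0$ on the orthogonal complement of these vectors. Then $U$ is symmetric and $\|U\|\le1$. Take $\Gamma=\rho U$ and $v_1=v_2=u$. Since $\Sigma u=au$, the coupling is $r_\ell=\langle u,u-P_Ju\rangle$. We show that $r_\ell\to\Phi_t(y)/(1+t)$ as $\ell\to\infty$, where $y=1-2|J|/m$. This proves the lemma.

For $y=1$ and $y=-1$, both sides equal $1$ and $0$, respectively. Let $|y|<1$. The reflection $R=R_J$ acts on the last letter. There is a unit vector $\nu\perp u$ in $\mathbb R^m$ such that

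$$
Ru=yu+\bar y\nu,\qquad R\nu=\bar yu-y\nu .
$$

Put $b_j=\nu^{\otimes j}\otimes u$ for $0\le j<\ell$, and $b_j'=\nu^{\otimes j}$ for $1\le j\le\ell$. These vectors are orthonormal, and their span is invariant under $R$ and $U$. With

$$
O_y=\begin{pmatrix}y&\bar y\\ \bar y&-y\end{pmatrix},
$$

the map $R$ acts as $O_y$ on each pair $(b_j,b'_{j+1})$. The map $U$ acts as $O_t$ on each pair $(b_j',b_j)$ with $1\le j<\ell$, and $Ub'_\ell=0$.

Let $v=\frac12(I-R\Gamma)^{-1}(I+R)u$, $w=v-u/2$ and $z=\Gamma v+u/2$. Then

$$
w=Rz,\qquad z=\rho Uw+\tfrac{1+\rho}2u .
$$

We solve these equations from the far end, using one elementary fact. If $(o_1,o_2)^\top=O_y(i_1,i_2)^\top$ and $i_2=f o_2$ with $|f|\le1$, then $o_1=M_y(f)\,i_1$, where $M_y(f)=(y+f)/(1+yf)$.

The $b'_\ell$ coordinate of $z$ is zero. Applying the fact alternately to $R$ and $U$ gives $\langle u,w\rangle=f_\ell\langle u,z\rangle$, where

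$$
f_1=y,\qquad f_{j+1}=M_y\big(\rho M_t(\rho f_j)\big).
$$

Also $\langle u,z\rangle=\rho\langle u,w\rangle+(1+\rho)/2$. Hence, by (S1),

$$
r_\ell=(1-\rho)\langle u,v\rangle=\frac{(1-\rho)(1+f_\ell)}{2(1-\rho f_\ell)} .
$$

The recursion is an increasing continuous self-map of $[-1,1]$. So $f_\ell$ converges to a fixed point $f$, which satisfies

$$
\rho(t+\rho y)f^2+(1-\rho^2)f-(y+\rho t)=0 .
$$

Let $r=\lim r_\ell\ge0$. Substitute $f=(2r-1+\rho)/(2\rho r+1-\rho)$, and use $\gamma-1=(1-\rho)^2/(2\rho)$. This gives

$$
2(1+t)r^2+2(\gamma-1-y-t)r-(\gamma-1)(1+y)=0 .
$$

The only nonnegative root is $\Phi_t(y)/(1+t)$. ∎

**Lemma S2 (Polynomial couplings).** *For every $d\ge1$, $\|\cos d\varphi-1\|_*\le16d^6e^{dh}$.*

*Proof.* Let $L_n$ be the Legendre polynomials, and let $W_n(y)=(1-y^2)L_n'(y)$ for $n\ge1$. Recall that

$$
W_n'=-n(n+1)L_n,\qquad |L_n|\le1,\qquad |L_n'|\le L_n'(1)=n(n+1)/2
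$$

on $[-1,1]$. We use three classical formulas (Erdélyi et al., 1953, Chapters 3 and 11). The first is the Funk–Hecke formula in $\mathbb R^5$: for continuous $F$,

$$
\frac2\pi\int_{-1}^1\!\int_0^\pi F(-yt+\bar y\bar t\cos\omega)\sin^2\!\omega\,d\omega\;W_n(-t)\,dt=\frac{L_n'(y)}{L_n'(1)}\int_{-1}^1FW_n .
$$

The other two are Neumann's and Heine's integrals for the Legendre function of the second kind:

$$
Q_n(\gamma)=\frac12\int_{-1}^1\frac{L_n(\tau)}{\gamma-\tau}\,d\tau=\int_0^\infty(\cosh h+\sinh h\cosh\tau)^{-n-1}d\tau .
$$

For $A>|B|$, apply $\partial_A^2-\partial_B^2$ to the identity $\pi^{-1}\int_0^\pi(A-B\cos\omega)^{-1}d\omega=(A^2-B^2)^{-1/2}$. This gives

$$
\frac2\pi\int_0^\pi\frac{\sin^2\omega\,d\omega}{(A-B\cos\omega)^3}=(A^2-B^2)^{-3/2}.
$$

Since $D^2=(\gamma+yt)^2-\bar y^2\bar t^2$, the choice $F(\tau)=(\gamma-\tau)^{-3}$ makes the inner average in the Funk–Hecke formula equal to $D^{-3}$. Integration by parts and Neumann's integral give $\int FW_n=-n(n+1)Q_n'(\gamma)$. Direct differentiation gives $\partial_t^2\Phi_t=\frac12(1-y^2)D^{-3}\sinh^2h$. Therefore

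$$
\int_{-1}^1\partial_t^2\Phi_t(y)\,W_n(-t)\,dt=\Lambda_nW_n(y),\qquad \Lambda_n=-Q_n'(\gamma)\sinh^2h. \tag{S2}
$$

Differentiate Heine's integral in $h$, and use $\sinh h+\cosh h\cosh\tau\ge\sinh\tau$. We obtain

$$
\Lambda_n\ge(n+1)\int_0^\infty\frac{\sinh h\,\sinh\tau\,d\tau}{(\cosh h+\sinh h\cosh\tau)^{n+2}}=e^{-(n+1)h}.
$$

Now integrate the left side of (S2) by parts twice, using $W_n(\pm1)=0$. It becomes the integral of $\Phi_t$ against a signed measure in $t$. This measure does not depend on $y$, and its total mass is at most $2n(n+1)+n^2(n+1)^2\le8n^4$. By Lemma S1,

$$
\|W_n\|_*\le16n^4e^{(n+1)h}.
$$

Finally, $g=\cos d\varphi-1$ is a polynomial of degree $d$ in $y$, with $|g|\le2$ and $g(-1)=0$. Write $g'=\sum_{n<d}\alpha_nL_n$. Integration by parts gives $|\alpha_n|\le(n+\frac12)\{2+2n(n+1)\}$. Since $\Phi_1=1+y$,

$$
g=\alpha_0\Phi_1-\sum_{1\le n<d}\frac{\alpha_n}{n(n+1)}W_n .
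$$

Hence $\|g\|_*\le2+80e^{dh}\sum_{n<d}n^5\le16d^6e^{dh}$. ∎

#### S2.2 A coupling that is constant on all incomplete sets

Choose $\eta\in(0,1/4)$ so small that $q+2\eta<1$ and, with $\varphi_+=2\arccos\sqrt{q+2\eta}$,

$$
\frac\pi4\cdot\frac{\varphi_+-2\eta}{1+\eta}\cdot\frac{1-2\eta}{1+2\eta}>\theta. \tag{S3}
$$

This is possible because the left side tends to $\theta_q$ as $\eta\to0$. Put

$$
\kappa_0=\kappa\Big(\frac{1-2\eta}{1+2\eta}\Big)^2,\qquad m=\Big\lfloor\frac{\log K}{2\eta^2}\Big\rfloor+1 .
$$

For the rest of Section S2, blocks and the quantities $a,h$ are defined from $\kappa_0$. Constants depend only on $(q,\theta)$ unless stated otherwise. Call $J\subseteq[m]$ *incomplete* if $|J|\le(q+2\eta)m$.

**Lemma S3.** *There is $c_0\in(0,1]$ such that, for large $\kappa$, some block has coupling exactly $c_0$ at every incomplete $J$.*

*Proof.* Let $h_+=(1+\eta)h$, and work in the strip $|\operatorname{Im}\varphi|<h_+$. We multiply a smooth bump by a function with the required zeros.

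Let $Z$ be the set of real $\zeta$ such that $\cos^2(\zeta/2)=i/m$ for an integer $0\le i\le(q+2\eta)m$. Define

$$
B(\varphi)=\prod_{\zeta\in Z}\tanh^2\frac{\pi(\varphi-\zeta)}{4h_+}.
$$

The set $Z$ is symmetric and $2\pi$-periodic, with at most $2(m+1)$ points per period. All its points satisfy $|\zeta|\ge\varphi_+$. Each factor has modulus at most one in the strip. So $B$ is analytic, even, periodic and bounded by one, and it vanishes on $Z$.

Use $|1-\tanh^2w|\le\sinh^{-2}|\operatorname{Re}w|$, together with $|1-\prod z_i|\le\sum|1-z_i|$ for $|z_i|\le1$. For $|\operatorname{Re}\varphi|\le2\eta$, these give

$$
|1-B(\varphi)|\le Cm\exp\Big\{-\frac{\pi(\varphi_+-2\eta)}{2h_+}\Big\}\le e^{-c\sqrt\kappa}. \tag{S4}
$$

The last step uses (S3) and $m\le Ce^{\theta\sqrt\kappa}$.

Fix a smooth, even, $2\pi$-periodic function $\chi=\sum_{d\ge0}\chi_d\cos d\varphi$. Require $0\le\chi\le1$, $\chi(0)=1$, and support in $[-\eta,\eta]+2\pi\mathbb Z$. Let

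$$
G(\varphi)=\int_{\mathbb R}\chi(\tau)\frac{e^{-(\varphi-\tau)^2/(2h)}}{\sqrt{2\pi h}}\,d\tau=\sum_{d\ge0}\chi_de^{-hd^2/2}\cos d\varphi .
$$

Then $G(0)\to1$ as $\kappa\to\infty$. By Lemma S2,

$$
\|G-G(0)\|_*\le16e^{h/2}\sum_d|\chi_d|d^6\le C .
$$

In the strip, the modulus of the Gaussian kernel is at most $e^{h_+^2/(2h)}\le2$ times its value at $\operatorname{Re}\varphi$. So $|G|\le2$ throughout, and $|G|\le4e^{-\eta^2/(2h)}$ when $2\eta\le|\operatorname{Re}\varphi|\le\pi$.

Combined with (S4), this shows that $H=G(1-B)$ is bounded by $Ce^{-c\sqrt\kappa}$ in the whole strip. Shifting the contour bounds its $d$th cosine coefficient by $Ce^{-c\sqrt\kappa}e^{-dh_+}$. Lemma S2 now gives

$$
\|H-H(0)\|_*\le Ce^{-c\sqrt\kappa}\sum_dd^6e^{-\eta hd}\longrightarrow0 .
$$

Thus $\psi=GB=G-H$ vanishes on $Z$. For large $\kappa$, it satisfies $\psi(0)\ge1/2$ and $\|\psi-\psi(0)\|_*\le C_1$, for a constant $C_1\ge1$. Take $c_0=1/(3C_1)$. The function $c_0\{1-\psi/\psi(0)\}$ has norm less than one, so it belongs to $\mathcal G$. It equals $c_0$ on $Z$. ∎

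#### S2.3 The chain

Take the block from Lemma S3, and multiply its matrix by $a$. The resulting matrix $\Sigma_1$ has spectrum in $[1,\kappa_0]$, and

$$
\langle v_1,(I-P_J)v_2\rangle_{\Sigma_1}=c_0\kappa_0\qquad\text{for every incomplete }J. \tag{S5}
$$

Put $\lambda=(1+4\eta^2c_0\kappa_0)^{1/2}$ and $\varrho=(\lambda-1)/(\lambda+1)$. Then $\lambda^2\le\kappa_0$ and $\varrho\ge e^{-C/\sqrt\kappa}$. Define $A$ by

$$
(A^{-1})_{ij}=\lambda^{-1}\varrho^{|i-j|},\qquad0\le i,j\le T .
$$

The autoregressive correlation matrix $(\varrho^{|i-j|})$ has spectrum in $[1/\lambda,\lambda]$. Its inverse is tridiagonal, with off-diagonal entries $-\varrho/(1-\varrho^2)$. So $A$ is tridiagonal, has spectrum in $[1,\kappa_0]$, and satisfies

$$
A_{i-1,i}=-(\lambda^2-1)/4=-\eta^2c_0\kappa_0. \tag{S6}
$$

Introduce scalar coordinates $\xi_0,\dots,\xi_T$, all with label $1$. Introduce also $T$ copies $w_1,\dots,w_T$ of the block coordinates, with their original labels. Define $\Sigma$ by

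$$
\|(\xi,w)\|_\Sigma^2=\xi^\top A\xi+\sum_{i=1}^T\big\|w_i-\eta(\xi_{i-1}v_1+\xi_iv_2)\big\|_{\Sigma_1}^2. \tag{S7}
$$

This form is obtained from $A\oplus\Sigma_1^{\oplus T}$ by a change of variables within $2\eta$ of the identity in operator norm. Its spectrum therefore lies in $[(1-2\eta)^2,(1+2\eta)^2\kappa_0]$, an interval whose endpoints have ratio $\kappa$. Let $\beta=\Sigma^{-1}\delta_0$, where $\delta_0$ is the unit vector of coordinate $\xi_0$.

**Lemma S4 (One link per round).** *Let $J$ be incomplete and $1\le i\le T$. If $\Sigma v$ is supported on $\xi_0,\dots,\xi_{i-1},w_1,\dots,w_{i-1}$, then $P_Jv$ is supported on $\xi_0,\dots,\xi_{i-1},w_1,\dots,w_i$.*

*Proof.* The vector $P_Jv$ minimizes $\|(\xi,w)\|_\Sigma^2-2\langle\Sigma v,(\xi,w)\rangle$ over vectors with labels in $J$. The linear term does not involve $w_i$. Minimizing over $w_i$ replaces the $i$th summand of (S7) by

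$$
\eta^2\big\|(I-P_J)(\xi_{i-1}v_1+\xi_iv_2)\big\|_{\Sigma_1}^2 .
$$

By (S5), its cross term is $2\eta^2c_0\kappa_0\,\xi_{i-1}\xi_i$. By (S6), this cancels the cross term of $\xi^\top A\xi$.

The variables $\xi_i,\dots,\xi_T,w_{i+1},\dots,w_T$ now separate from the others. They enter through a positive definite form with no linear term, so they vanish at the minimum. ∎

The hypothesis of Lemma S4 holds for $v=\beta$ and $i=1$. By (S7), multiplying the resulting vector $P_Jv$ by $\Sigma$ gives a vector supported on $\xi_0,\dots,\xi_i,w_1,\dots,w_i$. This is the hypothesis for $i+1$. By induction, every product of between $1$ and $T$ incomplete projections, applied to $\beta$, has zero $\xi_T$ coordinate.

Minimizing (S7) over all $w$ leaves $\xi^\top A\xi$, so the $\xi$ block of $\Sigma^{-1}$ is $A^{-1}$. Hence $\|\beta\|_\Sigma^2=1/\lambda$, and the $\xi_T$ coordinate of $\beta$ is $\varrho^T/\lambda$. For any $v$ with zero $\xi_T$ coordinate, the Cauchy–Schwarz inequality gives

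$$
\varrho^T/\lambda\le\{(A^{-1})_{TT}\}^{1/2}\|\beta-v\|_\Sigma=\lambda^{-1/2}\|\beta-v\|_\Sigma .
$$

Therefore

$$
\|\beta-v\|_\Sigma\ge\varrho^T\|\beta\|_\Sigma. \tag{S8}
$$

#### S2.4 Embedding in an arbitrary list

Let $N$ be the number of coordinates in the chain. It depends on neither $s$ nor the list. Divide $S_0$ into at most $2^K$ *atoms*, according to membership in $S_1,\dots,S_K$. Call an atom large if it has at least $\eta s2^{-K-1}$ elements. The other atoms hold at most $\eta s/2$ elements in total. For large $s$, every large atom has more than $N$ elements.

Draw $m$ elements independently and uniformly from the union of the large atoms. Each lies in a given $S_k$ with probability at most $q/(1-\eta/2)\le q+\eta$. Since $Ke^{-2\eta^2m}<1$, Hoeffding's inequality and a union bound give a draw for which every set

$$
J_k=\{i:\text{the $i$th element lies in }S_k\}
$$

is incomplete.

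Place the chain coordinates at distinct positions in $S_0$, with those of label $i$ in the atom of the $i$th element. On the unused coordinates of $[p]$, extend $\Sigma$ by the identity and $\beta$ by zero. Assumption 1 holds, and $P_{S_k}$ acts on the chain as $P_{J_k}$. So (S8) gives $e_T\ge\varrho^T$.

It remains to make $\beta$ nonzero on all of $S_0$. Give one unused coordinate in each atom a coefficient $\tau>0$. The covariance is block diagonal, so the left side of (S8) keeps its lower bound, while $\|\beta\|_\Sigma$ changes by $O(\tau)$. Next, apply an orthogonal change of variables within each atom that makes $\beta$ constant there. This preserves the spectrum of $\Sigma$, the coordinate subspace of every $S_k$, and $e_T$. Letting $\tau\to0$ proves

$$
\mathcal E_T\ge\varrho^T\ge e^{-CT/\sqrt\kappa}.
$$

For the last assertion of the theorem, consider a large atom $\mathcal A$. Its used coordinates and the extra coordinate span a space of dimension at most $N+1$. Choose the orthogonal map to send this space to the span of the first discrete cosine vectors, with $\beta$ sent along the constant vector. These orthonormal vectors have entries of modulus at most $(2/|\mathcal A|)^{1/2}$. Every entry of $\Sigma-I$ then has modulus at most

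$$
\frac{2(N+1)\|\Sigma-I\|}{\eta s2^{-K-1}}.
$$

The diagonal entries of $\Sigma$ are at least $1/4$, so all correlations are at most $C'/s$ in absolute value. ∎

### S3 Proof of Proposition 1

Each part has at most $s/K_0+1\le qs$ elements. All fits lie in $\mathbb R^{S_0}$, so we restrict to that space. There, $M=\sum_kP_{S_k}=\Sigma_{\rm d}^{-1}\Sigma$, where $\Sigma_{\rm d}$ is the block diagonal part of $\Sigma$.

The operator $M$ is self-adjoint in $\langle\cdot,\cdot\rangle_\Sigma$. Its spectrum lies in $[1/\kappa,K_0]$, because $\Sigma_{\rm d}\preceq\kappa\Sigma$ and each summand is a projection. The scaled Chebyshev polynomial $F$ of degree $T$ has $F(0)=1$ and $|F|\le2e^{-2T/\sqrt{K_0\kappa}}$ on this interval. Since $\beta-F(M)\beta\in\mathcal V_T$, the claim follows. ∎

### S4 Proof of Theorem 2

Define $a,\rho,h$ from $\kappa$. Constants depend only on $q$. Put $\eta=qh/8\le q/4$ and $m=\lfloor\log_2K\rfloor$. The condition on $s$ ensures $s\ge m/\eta$.

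Split $S_0$ evenly into $m$ parts, and list all unions of at most $(q-\eta)m$ parts. There are at most $K$ such unions. Each has at most $(q-\eta)(1+\eta)s\le qs$ elements.

Restrict to $\mathbb R^{S_0}$. Rescale so that $\Sigma$ has spectrum in $[1/a,a]$ and $\|\beta\|_\Sigma=1$. We may assume $e_1>0$. By duality, there is $z$ with $z^\top\Sigma^{-1}z=1$ that annihilates $\mathcal V_1$ and satisfies $\langle z,\beta\rangle=e_1$.

Let $J$ contain each part independently with probability $x$, and define the polynomial

$$
F(x)=\mathbb E\langle z,P_J\beta\rangle .
$$

Then $F(1)=e_1$. The integrand is bounded by one, and it vanishes when $|J|\le(q-\eta)m$. Hoeffding's inequality gives

$$
|F(x)|\le e^{-2\eta^2m}\qquad\text{for }0\le x\le q-2\eta. \tag{S9}
$$

By (S1),

$$
F(x)=e_1-\frac12\sum_{d\ge0}\mathbb E\big\langle z,(I-\Gamma)(R_J\Gamma)^d(I+R_J)\beta\big\rangle .
$$

The $d$th term, including the factor $\frac12$, is a polynomial in $x$ of degree at most $d+1$. It is bounded by $2a\rho^d$ on $[0,1]$, because $\|z\|_2,\|\beta\|_2\le\sqrt a$. By Bernstein's inequality, its modulus at $x=\cos^2(\varphi/2)$ is at most $2a\rho^de^{(d+1)|\operatorname{Im}\varphi|}$.

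Let $h_-=h/(1+h)$ and $f(\varphi)=F(\cos^2(\varphi/2))$. Summing the series shows that

$$
|f|\le M_0:=C\kappa^{3/2}\qquad\text{on the strip }|\operatorname{Im}\varphi|\le h_-,
$$

where we take $M_0\ge1$.

Put $\varphi_-=2\arccos\sqrt{q-2\eta}$. By (S9), $|f|\le e^{-2\eta^2m}$ on $\mathcal I=[\varphi_-,\pi]$. Consider the Green potential

$$
V(\varphi)=\frac1{\pi h_-}\int_{\mathcal I}\log\Big|\coth\frac{\pi(\varphi-\tau)}{4h_-}\Big|\,d\tau .
$$

It is continuous on the closed strip and harmonic off $\mathcal I$. It vanishes on the boundary and at infinity. On the real line $V\le1$, because $\int_0^\infty\log\coth\tau\,d\tau=\pi^2/8$.

The function $\log|f/M_0|+2\eta^2mV$ is therefore bounded above, subharmonic off $\mathcal I$, and nonpositive on $\mathcal I$ and on the boundary. The maximum principle gives

$$
e_1=f(0)\le M_0\exp\{-2\eta^2mV(0)\}.
$$

The length of $\mathcal I$ is bounded below, and $\log\coth\tau\ge2e^{-2\tau}$. Hence $V(0)\ge c\exp\{-\pi\varphi_-/(2h_-)\}$. Since $\varphi_-\le2\arccos\sqrt q+Ch$, $1/h_-=1/h+1$ and $1/h\le\sqrt\kappa/2$, we obtain

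$$
V(0)\ge ce^{-\theta_q\sqrt\kappa}.
$$

Finally, $\eta^2m\ge c\kappa^{-1}\log K$, which completes the proof. ∎
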